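# Tail expectile-VaR estimation from both sides of a profit-loss distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissman and Generalized Pareto extrapolation infer the shape of a tail from the largest observations. We show that this can be far from optimal for profit-loss data. We observe i.i.d. nonnegative losses net of unobserved predictable profits. The loss tail is Generalized Pareto with index in $(0,1)$, up to a polynomial remainder of known order. If the profits are nonnegative and at most a quarter of them exceed $(\log n)^2$, then the tail index, and the Value-at-Risk of the average net distribution at polynomially extreme levels, can be estimated at the minimax rate for directly observed losses. The profits need no moments, stationarity or mixing. The same holds for expectiles if the average profit is at most $(\log n)^2$. The estimators use the logarithm of the empirical characteristic function. For i.i.d. profits with few moments, every procedure that discards the sizes of the negative observations has a polynomially slower minimax rate. With no moment bound, its rate for the tail index is at best logarithmic.

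**Keywords:** Expectile, Extrapolation, Generalized Pareto model, Heavy tails, Minimax rate, Profit-loss distribution

**Mathematics Subject Classification:** 62G32, 62G20, 62C20, 91G70

**JEL Classification:** C13, C14, C58

## 1 Introduction

Let $X$ be the outcome of a financial position, positive values being losses. Two standard measures of its risk at a level $\tau$ close to 1 are the Value-at-Risk, which is the quantile $q_\tau$, and the expectile $\xi_\tau$ of Newey and Powell (1987), which solves

$$(2\tau-1)\int_\xi^\infty \mathbb P(X>x)\,dx=(1-\tau)(\xi-\mathbb EX).\tag{1.1}$$

The expectile is both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). When $1-\tau$ is of order $1/n$ or smaller, either measure has to be estimated by extrapolation.

Daouia et al. (2018) extrapolated expectiles with the method of Weissman (1978). Abbas et al. (2025) use the Generalized Pareto (GP) approximation instead, because its location parameter absorbs shifts of the distribution. They find numerically that this pays off for real-valued profit-loss distributions. This raises the question of how the tail of such a distribution is best extrapolated.

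A profit-loss variable is often a difference $X=Z-\Pi$ between a loss and a profit. Examples are claims net of income, or the downward jumps of a price net of the upward ones. A constant profit is a location shift, and the GP fit removes it. A random profit gives each observation its own shift. If profits are themselves heavy-tailed, they distort the right tail of $X$ at every scale, even when $Z$ is exactly GP.

We show that the left side of the sample determines this distortion well enough to remove it. Suppose that the losses are i.i.d., with a GP tail of index $\gamma=1/\alpha\in(0,1)$ up to a relative error $O(x^{-\eta})$, where $\eta$ is known. Suppose also that each loss is independent of the current profit and of the past.

1. If the profits are at least $-(\log n)^2$ and at most a quarter of them exceed $(\log n)^2$, then $\gamma$ can be estimated at the rate $n^{-\eta/(\alpha+2\eta)}$. For the Value-at-Risk of the average distribution of the observations, at polynomially extreme levels, this rate is multiplied by $\log n$. The same holds for the expectile if the average profit is at most $(\log n)^2$. These rates are minimax optimal even when there are no profits.
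2. If the fraction of large profits vanishes and the threshold makes the bias negligible, the estimators are asymptotically normal. The tail index estimator is then asymptotically equivalent to the same estimator computed from the unobserved losses.
3. If the profits are i.i.d. and nonnegative with a bounded moment of order $p<\eta$, no function of the positive parts of the observations has a minimax rate better than $n^{-p/(\alpha+2p)}$. Without a moment bound, the limit for $\gamma$ is $1/\log n$. These lower bounds hold even for exactly GP loss tails.

Section 2 gives the model and reviews earlier work. Section 3 constructs the estimators and states their asymptotic properties. Section 4 contains the lower bounds and Section 5 concludes. Proofs are in the Appendix.

## 2 Setting and state of the art

### 2.1 Statistical model

We observe only

$$X_t=Z_t-\Pi_t,\qquad t=1,\dots,n.$$

For some filtration $(\mathcal F_t)$, the profit $\Pi_t$ is $\mathcal F_{t-1}$-measurable. The loss $Z_t\ge0$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has distribution function $F$. The filtration is not observed. This covers any profit sequence independent of the losses, and also profits that react to past losses.

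Fix $1<\alpha_1<\alpha_2$, $\eta>0$ and $M\ge1$, and write $\overline F=1-F$ and $\alpha=1/\gamma$. Our condition on the losses is:

**$\mathcal G(\eta)$** We have $\alpha\in[\alpha_1,\alpha_2]$, and there are coefficients $b_l$ with $b_0\ge1/M$ and $|b_l|\le M$ such that

$$|\overline F(x)-b(x)|\le Mx^{-\alpha-\eta}\ \text{ for }x\ge1,\qquad\text{where } b(x)=\sum_{0\le l<\eta}b_lx^{-\alpha-l}.$$

By the binomial expansion, this contains the semiparametric GP model $\overline F(x)=c(x-x_0)^{-\alpha}(1+O(x^{-\eta}))$ for a suitable $M$. The number $-\eta\gamma$ plays the role of the second-order parameter $\rho$. An exactly GP tail allows any $\eta$.

Put $\ell_n=(\log n)^2$ and $w_n=n^{-1}\#\{t\le n:\Pi_t>\ell_n\}$. Our condition on the profits is:

**$\mathcal P$** With probability tending to 1, $\min_{t\le n}\Pi_t\ge-\ell_n$ and $w_n\le1/4$.

Any tight sequence of nonnegative profits satisfies $\mathcal P$, with $w_n\to0$ in probability. This remains true after adding Gaussian noise of fixed variance.

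The targets $q_\tau$ and $\xi_\tau$ are those of the average conditional distribution $H_n$ of the observations,

$$\overline H_n(x)=\frac1n\sum_{t=1}^n\overline F(x+\Pi_t).$$

We also consider i.i.d. submodels $\mathcal M_p$. In these, $\mathcal G(\eta)$ holds and the profits are i.i.d., nonnegative and independent of the losses, with

$$\mathbb E\,\Pi_1^p\le1\ \text{ if }p>0,\qquad \mathbb P(\Pi_1>1)\le1/5\ \text{ if }p=0.$$

Each $\mathcal M_p$ satisfies $\mathcal P$. Unless stated otherwise, all laws may change with $n$, so that our rates are uniform.

### 2.2 One-sided estimators

Call an estimator *one-sided* if it is a function of $\max(X_1,0),\dots,\max(X_n,0)$. With a positive threshold, the Hill, moment and GP maximum likelihood estimators are one-sided. So are the quantile-based expectile estimators of Abbas et al. (2025). Their asymmetric least squares estimators also use the sum of the negative observations, but inherit their limit law from a one-sided estimator of $\gamma$.

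The accuracy of these methods is governed by the second-order behavior of the observed tail. The corresponding minimax rates are given by Hall and Welsh (1984), Drees (1998) and Carpentier and Kim (2015). Bias reduction, as in Gomes et al. (2000) or Girard et al. (2022), needs the departure from the Pareto form to have a specified structure. Profits can make this departure decay arbitrarily slowly. For example, if $\overline F(x)=(1+x)^{-\alpha}$ and $\Pi\ge0$ is independent of $Z$, then for $x\ge 0$,

$$1-\frac{\mathbb P(X>x)}{\overline F(x)}=1-\mathbb E\Big(1+\frac{\Pi}{1+x}\Big)^{-\alpha}\ge(1-2^{-\alpha})\,\mathbb P(\Pi>1+x).$$

Among works on perturbed observations, Pere et al. (2024) show that the Hill and Weissman estimators keep their limits when the largest perturbation is negligible relative to the threshold. Yue et al. (2026) fit a latent body-and-tail model under measurement error. Tokdar et al. (2022) use the whole sample, in a smooth model for a positive variable observed without error. Here the perturbations have an unknown law and may be larger than all the losses.

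Several of our tools are borrowed.

- Separating two factors of a convolution by the logarithm of a Fourier transform is the Wiener–Hopf device, known in signal processing as homomorphic deconvolution (Oppenheim et al., 1968).
- Empirical logarithms of this kind are used to estimate jump measures (Buchmann and Grübel, 2003; Neumann and Reiß, 2009), and Welsh (1986) estimated tail parameters from the empirical characteristic function.
- The link between a heavy tail and its jump measure is due to Embrechts et al. (1979). Our operator expansions are in the spirit of Barbe and McCormick (2009).
- We remove bias terms by Richardson extrapolation, as in the jackknife of Gomes et al. (2000).

The new point is that the empirical logarithm removes an arbitrary factor located on the left, with an error no larger in order than that of a tail frequency. No infinite divisibility is needed.

## 3 Two-sided estimation of tail expectiles

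### 3.1 Separating losses from profits

Fix a smooth function $\psi\ge0$, not identically zero, with compact support in $(1,2)$. Let

$$\widehat\psi(s)=\int\psi(y)e^{-isy}dy,\qquad \omega(\lambda)=\lambda\int\psi(y)y^{-\lambda-1}dy.$$

For a threshold $u$, put $s_n=u^{-1/2}$ and, for $v\ge u$,

$$\widehat S(v)=\operatorname{Re}\ \frac v{2\pi}\int_{-s_n}^{s_n}\operatorname{Log}\Big(\frac1n\sum_{t=1}^ne^{isX_t}\Big)\widehat\psi(vs)\,ds,\tag{3.1}$$

where Log is the principal logarithm.

Without the logarithm, (3.1) would essentially be the smoothed tail frequency $n^{-1}\sum_t\psi(X_t/v)$. With it, losses and profits contribute additively. The profit term extends analytically below the real axis, so its integral is negligible. The loss term is $b_0\omega(\alpha)v^{-\alpha}$ plus smaller powers of $v$, which we now filter out.

Let $J=\lceil\alpha_2+\eta\rceil$ and $\mathcal I=\{1,\dots,J\}\times\{0,\dots,J^2\}$, and let $T$ be the dilation $(Tf)(v)=f(2v)$. For an integer $0\le l<\beta$, define

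$$R_{l,\beta}(T)=\prod_{(i,j)\in\mathcal I\setminus\{(1,l)\}}\left(\frac{T-2^{-i\beta-j}}{2^{-\beta-l}-2^{-i\beta-j}}\right)^{J}.$$

This operator preserves $v^{-\beta-l}$. It annihilates $v^{-i\beta-j}(\log v)^{q}$ for every other $(i,j)\in\mathcal I$ and every integer $0\le q<J$.

Start from $\beta_0=\log_2\{\widehat S(u)/\widehat S(2u)\}$ and apply $\lceil\log n\rceil$ times the map

$$\Phi(\beta)=\log_2\frac{R_{0,\beta}(T)\widehat S(u)}{R_{0,\beta}(T)\widehat S(2u)}.$$

Call the result $\widehat\alpha$, and set $\widehat\gamma=1/\widehat\alpha$.

### 3.2 Extrapolation

Define

$$\widehat\nu(y)=\sum_{0\le l\le2\widehat\alpha/3}\widehat C_l\Big(\frac yu\Big)^{-\widehat\alpha-l},\qquad \widehat C_l=\frac{R_{l,\widehat\alpha}(T)\widehat S(u)}{\omega(\widehat\alpha+l)}.$$

The term $l=0$ is a Weissman-type tail, and the term $l=1$ is a first-order location correction, as in the GP fit.

A very large net loss consists of one large jump added to an ordinary outcome. In the manner of Asmussen and Kroese (2006), we therefore estimate $\overline H_n$ by

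$$\widehat{\overline H}(x)=\frac1n\sum_{t=1}^n\widehat\nu\big(\max\{x-X_t,\,x/2\}\big),\qquad x\ge2u.$$

The estimators $\widehat q_\tau$ and $\widehat\xi_\tau$ are the solutions in $[2u,\infty)$ of

$$\widehat{\overline H}(q)=1-\tau\qquad\text{and}\qquad(2\tau-1)\int_\xi^\infty\widehat{\overline H}(x)\,dx=(1-\tau)(\xi-\overline X_n),$$

where $\overline X_n$ is the sample mean. An estimator is set to 1 if a step in its construction is undefined. Under the conditions below, this has probability tending to 0.

### 3.3 Asymptotic theory

**Theorem 1.** *Assume that*

1. *$\mathcal G(\eta)$ and $\mathcal P$ hold;*
2. *$u=u_n$ is deterministic and $n^\varepsilon\le u^\alpha\le n^{1-\varepsilon}$ for some $\varepsilon>0$; put $k=nu^{-\alpha}$ and $r_n=k^{-1/2}+u^{-\eta}$;*
3. *$\tau=\tau_n$ satisfies $n(1-\tau)=O(1)$ and $r_n\log d_n\to0$, where $d_n=k/(n(1-\tau))$;*
4. *for the expectile only, $n^{-1}\sum_t\Pi_t\le\ell_n$ with probability tending to 1.*

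*Then*

$$\widehat\gamma-\gamma=O_{\mathbb P}(r_n),\qquad\frac{\widehat q_\tau}{q_\tau}-1=O_{\mathbb P}(r_n\log d_n),\qquad\frac{\widehat\xi_\tau}{\xi_\tau}-1=O_{\mathbb P}(r_n\log d_n).$$

*In $\mathcal M_p$, the targets may be taken to be those of the law of $X_1$, provided that $p\ge2$ for the expectile.*

The best threshold depends on $\alpha$, but it can be selected from the data. Let $\widetilde\alpha$ be the estimator obtained with $u=n^{1/(\alpha_2+2\eta)}$, and set $\widehat u=2^{\lfloor(\log_2n)/(\widetilde\alpha+2\eta)\rfloor}$.

**Corollary 1.** *Assume conditions 1 and 4 of Theorem 1, and that $n^{-K}\le1-\tau\le K/n$ for some $K>1$. With the threshold $\widehat u$, the conclusions of Theorem 1 hold with $r_n=n^{-\eta/(\alpha+2\eta)}$ and with $\log n$ in place of $\log d_n$.*

For inference, write $R_{0,\alpha}(T)=\sum_i\pi_iT^i$ and $\chi(y)=\sum_i\pi_i\psi(y/2^i)$, and put

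$$G_\alpha(y)=\frac{\chi(y)-2^\alpha\chi(y/2)}{\omega(\alpha)\log2},\qquad V(\gamma)=\gamma^3\int_1^\infty G_\alpha(y)^2y^{-\alpha-1}dy.$$

Let $\widehat k$ be the number of observations above $u$. Let $\widehat\gamma^{Z}$ be the estimator $\widehat\gamma$ computed from the unobserved $Z_1,\dots,Z_n$.

**Theorem 2.** *Assume that*

1. *the conditions of Theorem 1 hold and $F$ does not depend on $n$;*
2. *$w_n\to0$ in probability;*
3. *$\sqrt k\,u^{-\eta}\to0$.*

*Then $\sqrt k(\widehat\gamma-\widehat\gamma^Z)\to0$ in probability, and*

$$\sqrt{\widehat k}\,(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,V(\gamma)),\qquad\frac{\sqrt{\widehat k}}{\log\{\widehat k/(n(1-\tau))\}}\left(\frac{\widehat\xi_\tau}{\xi_\tau}-1\right)\xrightarrow{d}\mathcal N(0,V(\gamma)).$$

*The last convergence also holds for $\widehat q_\tau/q_\tau-1$.*

The function $V$ is positive and continuous. Substituting $\widehat\gamma$ therefore gives asymptotic confidence intervals, without estimating the law of the profits or their serial dependence.

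## 4 Optimality, and the cost of using one side

In this section the targets are those of the law of $X_1$. Say that $\rho_n$ is a *lower rate* in $\mathcal M_p$, for a target $\theta$ and a class of estimators, if the following holds. There are $a>0$ and two sequences of laws in $\mathcal M_p$, with tail exponents $\alpha+O(1/\log n)$, such that for large $n$ every estimator $\widehat\theta$ in the class satisfies

$$\mathbb P\big(|\widehat\theta/\theta-1|\ge a\rho_n\big)\ge1/4$$

under at least one of the two laws.

**Theorem 3.** *Assume that $\alpha\in[\alpha_1,\alpha_2)$, that $M$ is large enough in terms of $\alpha_2$ and $\eta$, and that $n^{-K}\le1-\tau\le K/n$ for some $K>1$.*

1. *Let $p\ge0$. For all estimators, $n^{-\eta/(\alpha+2\eta)}$ is a lower rate for $\gamma$, and $n^{-\eta/(\alpha+2\eta)}\log n$ is a lower rate for $q_\tau$ and $\xi_\tau$. This holds with zero profits.*
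2. *Let $p>0$. For one-sided estimators, $n^{-p/(\alpha+2p)}$ is a lower rate for $\gamma$, and $n^{-p/(\alpha+2p)}\log n$ is a lower rate for $q_\tau$ and $\xi_\tau$.*
3. *Let $p=0$. For one-sided estimators, $1/\log n$ is a lower rate for $\gamma$. If $1-\tau\le n^{-1-\varepsilon}$ for some $\varepsilon>0$, no one-sided estimator of $q_\tau$ is uniformly consistent in relative error.*

*In parts 2 and 3, the law of $Z_t$ given $Z_t>0$ can be taken exactly GP.*

Part 1 is the classical argument of Hall and Welsh (1984), and shows that Corollary 1 cannot be improved.

Part 2 is sharp for $\gamma$ and $q_\tau$ when $p<\eta$. Indeed, for $\Pi\ge0$, the function $(x+\Pi)^{-\lambda}$ differs from its Taylor polynomial in $\Pi$ of degree $\lceil p\rceil-1$ by $O(x^{-\lambda-p}\Pi^p)$. Hence the law of $\max(X_1,0)$ satisfies $\mathcal G(p)$ with a larger $M$, and Corollary 1 applies to the positive parts with zero profits. The minimax rates for $\gamma$ are thus as follows.

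| Model | One-sided estimators | All estimators |
|---|---|---|
| $\mathcal M_0$ | no faster than $1/\log n$ | $n^{-\eta/(\alpha+2\eta)}$ |
| $\mathcal M_p$, $0<p<\eta$ | $n^{-p/(\alpha+2p)}$ | $n^{-\eta/(\alpha+2\eta)}$ |

Abbas et al. (2025) assume one or two moments for the negative part of $X$. For $\gamma=1/3$ and an exactly GP loss tail, the corresponding one-sided rates are $n^{-1/5}$ and $n^{-2/7}$. Using both sides, any exponent below $1/2$ is attained by choosing $\eta$ large.

## 5 Concluding remarks

The GP method improves on Weissman extrapolation by allowing for one unknown location shift. Under $\mathcal G(\eta)$ and $\mathcal P$, a separate unknown shift for every observation can be allowed with no loss in the minimax rate. When the profits have fewer than $\eta$ moments, this is possible only by using the negative observations.

The independence of each loss from the current profit is essential to the argument, and time-varying loss volatility is not covered. The order $\eta$ is taken as known. Our optimality statements concern rates, not constants. The filters $R_{l,\beta}$ were chosen to keep the proofs uniform in $\alpha$, and their degree is large, so we make no claim about finite-sample performance. Shorter filters and an adaptive choice of $\eta$ are natural next steps.

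## A Appendix: Proofs

Write

$$\kappa=\alpha+\eta,\qquad m=3\alpha/4,\qquad\sigma_n=u^{-\alpha}k^{-1/2}=(u^{-\alpha}/n)^{1/2}.$$

Constants $C$ are uniform over $\mathcal G(\eta)$. This condition gives, for all $x>0$,

$$|\overline F(x)-b(x)|\le Cx^{-\kappa},\qquad\overline F(x)\le Cx^{-\alpha},\qquad\mathbb EZ+\mathbb EZ^m\le C.\tag{A.1}$$

Let $L-1$ be the degree of $R_{0,\beta}$. Throughout, $v\in\{u,2u,\dots,2^Lu\}$. A quantity is *negligible* if it is $O(u^{-N})$ for every $N$. It is then smaller than any power of $1/n$.

Replacing $\Pi_t$ by $\max(\Pi_t,-\ell_n)$ changes nothing with probability tending to 1, so we assume $\Pi_t\ge-\ell_n$. Pathwise bounds are stated on the event $\{w_n\le1/4\}$. Moments of martingales are always computed without conditioning on this event.

Put

$$I_v[f]=\frac v{2\pi}\int_{-s_n}^{s_n}f(s)\widehat\psi(vs)\,ds,\qquad\mathbb D=\{s\in\mathbb C:|s|\le s_n,\ \operatorname{Im}s\le0\}.$$

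Integration by parts gives $|\widehat\psi(s)|\le C_N(1+|s|)^{-N}e^{\operatorname{Im}s}$ for $\operatorname{Im}s\le0$. As $vs_n\ge\sqrt u$, this has three consequences.

(a) If $|f(s)|\le|s|^\lambda$ with $\lambda\ge0$, then $I_v[f]=O(u^{-\lambda})$.

(b) By Fourier inversion, $I_v[e^{isx}]-\psi(x/v)$ is negligible, uniformly in $x\in\mathbb R$.

(c) If $f$ is holomorphic near $\mathbb D$ and $|f|\le C$ on $\mathbb D$, then $I_v[e^{isx}f(s)]$ is negligible, uniformly in $x\le u$.

For (c), move the path of integration to the lower semicircle and use $|e^{isx}|e^{v\operatorname{Im}s}=e^{(v-x)\operatorname{Im}s}\le1$.

Let $\varphi$ be the characteristic function of $F$, and $S(v)=I_v[\operatorname{Log}\varphi]$.

**Lemma 1.** *Under conditions 1 and 2 of Theorem 1, $\widehat S(v)-S(v)=O_{\mathbb P}(\sigma_n)$. If also $w_n\to0$ in probability, then*

$$\widehat S(v)-S(v)=\frac1n\sum_{t=1}^n\{\psi(Z_t/v)-\mathbb E\psi(Z/v)\}+o_{\mathbb P}(\sigma_n).$$

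*Proof.* Let $g(s)=n^{-1}\sum_te^{-is\Pi_t}$, an entire function. On $\mathbb D$, the terms with $|\Pi_t|\le\ell_n$ are $1+o(1)$, and the others have modulus at most 1. Hence

$$\sup_{\mathbb D}|g-1|\le2w_n+o(1)\le0.6.\tag{A.2}$$

Let $\Delta$ be the empirical measure of the $X_t$ minus $H_n$. The empirical characteristic function equals $\varphi g+\varphi_\Delta$, where

$$\varphi_\Delta(s)=\int e^{isx}d\Delta(x)=\frac1n\sum_te^{-is\Pi_t}\{e^{isZ_t}-\varphi(s)\}.$$

For real $s$ this is an average of martingale differences, so $\mathbb E|\varphi_\Delta(s)|^2\le1/n$. On $[-s_n,s_n]$ we also have $|\varphi_\Delta|\le s_n(\overline Z_n+\mathbb EZ)=o_{\mathbb P}(1)$ and $|\varphi-1|\le Cs_n$. Thus, with probability tending to 1, uniformly on this interval,

$$\operatorname{Log}(\varphi g+\varphi_\Delta)=\operatorname{Log}\varphi+\operatorname{Log}g+\frac{\varphi_\Delta}{\varphi g}+O(|\varphi_\Delta|^2).$$

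Apply $I_v$. The term $I_v[\operatorname{Log}g]$ is negligible by (A.2) and (c) with $x=0$. The quadratic term contributes $O_{\mathbb P}(1/n)=o_{\mathbb P}(\sigma_n)$.

Since $\mathbb EZ^m\le C$, there is a polynomial $Q$ with bounded degree and coefficients such that $Q(0)=1$ and $|1/\varphi(s)-Q(s)|\le C|s|^m$ on $[-s_n,s_n]$. Replacing $1/\varphi$ by $Q$ costs $O_{\mathbb P}(n^{-1/2}u^{-m})$, which is $o_{\mathbb P}(\sigma_n)$ because $m>\alpha/2$. Therefore

$$\widehat S(v)-S(v)=\int h\,d\Delta+o_{\mathbb P}(\sigma_n),\qquad h(x)=I_v[e^{isx}Q(s)/g(s)].$$

The function $h$ is random and depends on all the profits, so we bound it pathwise. By (c), it is negligible on $(-\infty,u]$. By Plancherel's identity, $\|h'\|_{2}\le Cu^{-1/2}\sup_{\mathbb D}|Q/g|$. With $\overline\Delta(x)=\Delta((x,\infty))$, integration by parts on $(u,\infty)$ gives

$$\Big|\int h\,d\Delta\Big|\le\|h'\|_2\Big(\int_u^\infty\overline\Delta(x)^2dx\Big)^{1/2}+\text{a negligible term}.\tag{A.3}$$

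Now $\overline\Delta(x)$ is an average of martingale differences, and $\mathbb E\overline\Delta(x)^2\le\overline F(x-\ell_n)/n\le Cx^{-\alpha}/n$ for $x\ge u$. Since $\alpha\ge\alpha_1>1$, the integral on the right of (A.3) is $O_{\mathbb P}(u^{1-\alpha}/n)$. This proves the first claim.

If $w_n\to0$ in probability, then $\sup_{\mathbb D}|Q/g-1|=o_{\mathbb P}(1)$ by (A.2). Apply (A.3) with $Q/g-1$ in place of $Q/g$, and then (b), to get

$$\int h\,d\Delta=\int\psi(x/v)\,d\Delta(x)+o_{\mathbb P}(\sigma_n).$$

Both $\psi(X_t/v)$ and $\psi(Z_t/v)$ vanish unless $Z_t>u-\ell_n$. Hence

$$\mathbb E\big[\{\psi(X_t/v)-\psi(Z_t/v)\}^2\mid\mathcal F_{t-1}\big]\le Cu^{-\alpha}\big\{(\ell_n/u)^2+\mathbb 1(\Pi_t>\ell_n)\big\}.$$

The average of the conditionally centered differences thus has variance at most $C\sigma_n^2\{(\ell_n/u)^2+\mathbb Ew_n\}=o(\sigma_n^2)$. This proves the second claim. □

Define

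$$P(z)=\sum_{0\le j\le m}\frac{\mathbb EZ^j}{j!}z^j,\qquad\frac1{P(z)}=\sum_{j\ge0}e_jz^j,\qquad c_l=\sum_{i+j=l}b_i(\alpha+i)_j\,e_j\quad(0\le l\le m).$$

Here $(\lambda)_j$ is the rising factorial and $b_i=0$ for $i\ge\eta$. The $c_l$ are bounded and $c_0=b_0$.

**Lemma 2.** *Under $\mathcal G(\eta)$, as $u\to\infty$, we have $S(v)=b_0\omega(\alpha)v^{-\alpha}(1+o(1))$. For $l\le m$ and $v\in\{u,2u\}$,*

$$R_{l,\alpha}(T)S(v)=c_l\,\omega(\alpha+l)\,v^{-\alpha-l}+O(u^{-\kappa}).$$

*Proof.* Consider smooth functions $f$ on $[0,\infty)$ that vanish on $[2,\infty)$. This space is preserved by

$$K_vf(x)=\mathbb Ef(x+Z/v)-f(x)=\int_0^\infty f'(x+y)\overline F(vy)\,dy.$$

Expand $\operatorname{Log}\varphi$ to order $J$ in $\varphi-1=O(|s|)$. By (a) and (b),

$$S(v)=\sum_{r=1}^J\frac{(-1)^{r-1}}r(K_v^r\psi)(0)+O(u^{-\kappa}).\tag{A.4}$$

*Decomposition of $K_v$.* Set

$$\widetilde f(x,y)=f'(x+y)-\mathbb 1(y\le1)\sum_{j=1}^Jf^{(j)}(x)\frac{y^{j-1}}{(j-1)!},\qquad B_\lambda f(x)=\int_0^\infty\widetilde f(x,y)y^{-\lambda}dy.$$

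We have $|\widetilde f(x,y)|\le C\|f\|_{C^{J+1}}\,y^J\,\mathbb 1(y\le2)$, and $J\ge\kappa$. Hence (A.1) gives

$$K_v=\sum_{j=1}^Ja_j(v)\partial^j+\mathcal B_v+O(u^{-\kappa}),$$

where

$$a_j(v)=\frac{v^{-j}}{(j-1)!}\int_0^vx^{j-1}\overline F(x)\,dx,\qquad\mathcal B_v=\sum_{0\le i<\eta}b_iv^{-\alpha-i}B_{\alpha+i}.$$

The error is in operator norm from $C^{N+J+1}$ to $C^N$, for each fixed $N$. In these norms $\mathcal B_v=O(u^{-\alpha})$. Also $0\le a_j(v)\le\mathbb EZ/v$.

For $j\le m$, write $\int_0^v=\int_0^\infty-\int_v^\infty$ in $a_j(v)$. For $j>m$, write $\int_0^v=\int_0^u+\int_u^v$. In both cases replace $\overline F$ by $b$ in the second integral. This changes $a_j(v)$ by $O(u^{-\kappa})$. Let $\mathcal D_v$ be the differential operator with the modified coefficients. Then (A.4) holds with $\mathcal D_v+\mathcal B_v$ in place of $K_v$.

Since $\psi$ vanishes near 0, we have $(\mathcal D_v^r\psi)(0)=0$. So every remaining product contains a factor $\mathcal B_v$. The operators $B_\lambda$ commute with $\partial$, and integration by parts gives

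$$(B_\lambda\partial^j\psi)(0)=\int\psi^{(j+1)}(y)y^{-\lambda}dy=(\lambda)_j\,\omega(\lambda+j).\tag{A.5}$$

The terms with $r\ge2$ in (A.4) are $O(u^{-\alpha-1})$, so (A.5) yields the first claim.

*Collecting powers of $v$.* Hold $u$ fixed, and say that a multiple of $v^{-\lambda}(\log v)^q$ has order $\lambda$. The $j$th coefficient of $\mathcal D_v$ is a linear combination of $v^{-j}$ and the $v^{-\alpha-i}$, $i<\eta$. It may also contain $v^{-j}\log v$ when $j=\alpha+i$. Moreover,

$$\mathcal D_v=P(\partial/v)-1+\text{terms of order greater than }m.$$

It follows that the sum in (A.4), with $\mathcal D_v+\mathcal B_v$ in place of $K_v$, is exactly a linear combination of functions $v^{-i\alpha-j}(\log v)^q$ with $(i,j)\in\mathcal I$ and $q<J$. Its terms of order at most $\alpha+m$ all come from

$$\sum_{r=1}^J(-1)^{r-1}\big(\{P(\partial/v)-1\}^{r-1}\mathcal B_v\psi\big)(0).$$

The polynomial $\sum_{r=1}^J(1-P)^{r-1}$ agrees with $1/P$ up to degree $J-1\ge\lfloor m\rfloor$. By (A.5), these terms are $c_l\omega(\alpha+l)v^{-\alpha-l}$ for $l\le m$.

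The operator $R_{l,\alpha}(T)$ keeps the $l$th of them and annihilates all other terms, whatever their coefficients. Its own coefficients are bounded, since $|i\alpha+j-\alpha-l|\ge1/4$ for $(i,j)\ne(1,l)$. The error therefore remains $O(u^{-\kappa})$. □

**Proof of Theorem 1.**

*Step 1: the tail index.* Let $z=(u^\alpha\widehat S(2^iu)/(b_0\omega(\alpha)))_{0\le i\le L}$ and $z^\circ=(2^{-i\alpha})_{0\le i\le L}$. By Lemmas 1 and 2, $z-z^\circ=o_{\mathbb P}(1)$. In particular $\beta_0-\alpha=o_{\mathbb P}(1)$.

The value $\Phi(\beta)$ is a smooth function of $(\beta,z)$ near $(\alpha,z^\circ)$, uniformly in $\alpha\in[\alpha_1,\alpha_2]$. At $z=z^\circ$ it equals $\alpha$ for every $\beta$ near $\alpha$. Hence $\sup|\Phi'|=o_{\mathbb P}(1)$ on a neighborhood of $\alpha$ of fixed size. The lemmas also give $\Phi(\alpha)-\alpha=O_{\mathbb P}(r_n)$. With probability tending to 1 the iterates stay in this neighborhood, and after $\lceil\log n\rceil$ steps,

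$$\widehat\alpha-\alpha=\{\Phi(\alpha)-\alpha\}(1+o_{\mathbb P}(1))+o_{\mathbb P}(1/n)=O_{\mathbb P}(r_n).\tag{A.6}$$

*Step 2: the function $\widehat\nu$.* With probability tending to 1, $3\alpha/5\le2\widehat\alpha/3\le m$. Since $\widehat S(v)=O_{\mathbb P}(u^{-\alpha})$, the lemmas and (A.6) give

$$\widehat C_l=c_lu^{-\alpha-l}+O_{\mathbb P}(r_nu^{-\alpha}).$$

Thus $\widehat C_l/\widehat C_0=o_{\mathbb P}(1)$ for $l\ge1$. With probability tending to 1, $\widehat\nu$ is therefore positive and strictly decreasing on $[u,\infty)$, and so is $\widehat{\overline H}$ on $[2u,\infty)$.

Put

$$x_\tau=(1-\tau)^{-\gamma},\qquad x_*=c_*x_\tau,\qquad\nu(y)=\sum_{l\le m}c_ly^{-\alpha-l},\qquad\Theta=(x_\tau/u)^{\alpha-\widehat\alpha}=d_n^{\gamma(\alpha-\widehat\alpha)},$$

where the constant $c_*>0$ is fixed in Step 4. We have $x_\tau\ge n^\gamma/C$, so $x_*/u\to\infty$ and $x_*^{-3\alpha/5}=O(r_n)$. Uniformly in $y\ge x_*/2$, it follows that

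$$\widehat\nu(y)/\Theta=(y/x_\tau)^{\alpha-\widehat\alpha}\{\nu(y)+O_{\mathbb P}(r_n)y^{-\alpha}\},$$

and hence

$$|\widehat\nu(y)/\Theta-\nu(y)|\le O_{\mathbb P}(r_n)\,y^{-\alpha}(y/x_\tau)^{(\alpha_1-1)/2}.\tag{A.7}$$

The right side is decreasing in $y$ and integrable at infinity.

*Step 3: the tail of $H_n$.* Let $x\ge x_*$ and $y=x+\Pi_t\ge3x/4$. For all $\zeta\ge0$,

$$\Big|\nu(\max\{y-\zeta,x/2\})-\sum_{j\le m}\frac{(-\zeta)^j}{j!}\nu^{(j)}(y)\Big|\le Cx^{-\alpha}(\zeta/x)^m.$$

For $\zeta\le x/4$ this is Taylor's formula. For $\zeta>x/4$, each term on the left satisfies the bound separately.

Since $(-\partial)^jy^{-\lambda}=(\lambda)_jy^{-\lambda-j}$, the definition of $c_l$ gives $P(-\partial)\nu(y)=b(y)+O(y^{-\alpha-m})$. Taking $\zeta=Z_t$, we obtain

$$\mathbb E[\nu(\max\{x-X_t,x/2\})\mid\mathcal F_{t-1}]=b(x+\Pi_t)+O(x^{-\alpha-m}).$$

Let $Y(x)$ be the average over $t$ of the variables $\nu(\max\{x-X_t,x/2\})$ minus these conditional means. It is Lipschitz and vanishes at infinity. For almost every $x$, $Y(x)$ and $Y'(x)$ are averages of martingale differences bounded by $Cx^{-\alpha}$ and $Cx^{-\alpha-1}$. Consequently

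$$\mathbb E\sup_{x\ge x_*}|Y(x)|\le\int_{x_*}^\infty\mathbb E|Y'|\le\frac{Cx_*^{-\alpha}}{\sqrt n},\qquad\mathbb E\int_{x_*}^\infty|Y|\le\frac{Cx_*^{1-\alpha}}{\sqrt n}.$$

Define

$$H^\circ(x)=\frac1n\sum_tb(x+\Pi_t),\qquad\|f\|_*=\sup_{x\ge x_*}|f(x)|+\frac1{x_\tau}\int_{x_*}^\infty|f|.$$

The preceding bounds, (A.7) and (A.1) give

$$\big\|\widehat{\overline H}/\Theta-H^\circ\big\|_*+\big\|\overline H_n-H^\circ\big\|_*=O_{\mathbb P}(r_n(1-\tau)).\tag{A.8}$$

*Step 4: inversion.* The function $b$ is positive and decreasing for large arguments, and at least three quarters of the profits lie in $[-\ell_n,\ell_n]$. Hence, for $x\ge u$,

$$H^\circ(x)\asymp x^{-\alpha},\qquad-(H^\circ)'(x)\asymp x^{-\alpha-1}.\tag{A.9}$$

The mean of $H_n$ is $\mu_n=\mathbb EZ-n^{-1}\sum_t\Pi_t$. Under condition 4, $|\mu_n|\le\ell_n+C=o(x_\tau)$ with probability tending to 1. Also

$$\overline X_n-\mu_n=\overline Z_n-\mathbb EZ=O_{\mathbb P}(n^{\gamma-1/2})=O_{\mathbb P}(r_nx_\tau).\tag{A.10}$$

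This is immediate if $\gamma\ge1/2$. Otherwise apply the inequality $\mathbb E|\sum U_t|^a\le2\sum\mathbb E|U_t|^a$ of von Bahr and Esseen (1965), valid for independent centered variables and $1\le a\le2$, with $a=1/(\gamma+1/2)\le m$.

For $\theta\in[1/2,2]$, let $q(\theta)$ and $\xi(\theta)$ solve

$$\theta H^\circ(q)=1-\tau,\qquad(1-\tau)(\xi-\mu_n)-(2\tau-1)\theta\int_\xi^\infty H^\circ=0.$$

By (A.9), both lie in $[2c_*x_\tau,Cx_\tau]$ for a suitable $c_*$. On $[x_*,2Cx_\tau]$, the left sides have slopes of absolute size comparable to $(1-\tau)/x_\tau$ and $1-\tau$, respectively. Moreover $\Theta-1=O_{\mathbb P}(r_n\log d_n)=o_{\mathbb P}(1)$. By (A.8), (A.10) and monotonicity, the estimators exist with probability tending to 1, and each of

$$\frac{\widehat q_\tau}{q(\Theta)},\qquad\frac{q_\tau}{q(1)},\qquad\frac{\widehat\xi_\tau}{\xi(\Theta)},\qquad\frac{\xi_\tau}{\xi(1)}\quad\text{ is }1+O_{\mathbb P}(r_n).\tag{A.11}$$

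Implicit differentiation gives

$$\frac{d\log q}{d\theta}=\frac{H^\circ(q)}{-\theta q(H^\circ)'(q)},\qquad\frac{d\log\xi}{d\theta}=\frac{(2\tau-1)\int_\xi^\infty H^\circ}{\xi\{1-\tau+(2\tau-1)\theta H^\circ(\xi)\}}.\tag{A.12}$$

Both derivatives are bounded by (A.9). Together with (A.11), this proves the stated rates.

Finally, in $\mathcal M_p$, the difference $H^\circ(x)-\mathbb Eb(x+\Pi_1)$ is a centered i.i.d. average obeying the same bounds as $Y(x)$. So (A.8) holds with $\mathbb P(X_1>x)$ in place of $\overline H_n(x)$. If $p\ge2$, then also $\mu_n-\mathbb EX_1=O_{\mathbb P}(n^{-1/2})$. Step 4 then applies unchanged. □

**Proof of Corollary 1.** The pilot threshold satisfies condition 2 of Theorem 1. By (A.6), $(\widetilde\alpha-\alpha)\log n=o_{\mathbb P}(1)$. Put $j_n=\lfloor(\log_2n)/(\alpha+2\eta)\rfloor$. With probability tending to 1, $\widehat u$ is one of the three deterministic values $2^{j_n-1}$, $2^{j_n}$ and $2^{j_n+1}$. For each of them, $r_n\asymp n^{-\eta/(\alpha+2\eta)}$ and $\log d_n\asymp\log n$. Apply Theorem 1 three times. □

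**Proof of Theorem 2.** Insert Lemma 2 and the second part of Lemma 1 into $\Phi(\alpha)$, and linearize the logarithm. Since $u^{-\eta}=o(k^{-1/2})$, (A.6) becomes

$$\widehat\alpha-\alpha=\frac1{b_0k}\sum_{t=1}^n\{G_\alpha(Z_t/u)-\mathbb EG_\alpha(Z/u)\}+o_{\mathbb P}(k^{-1/2}).$$

The same expansion holds with zero profits, which proves the equivalence with $\widehat\gamma^Z$.

The function $G_\alpha$ is smooth with compact support in $(1,\infty)$, so

$$\operatorname{Var}G_\alpha(Z/u)\sim b_0u^{-\alpha}\alpha\int G_\alpha(y)^2y^{-\alpha-1}dy.$$

Lindeberg's theorem and the delta method give $\sqrt{b_0k}(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,V(\gamma))$. Also $\widehat k=n\overline H_n(u)+n\overline\Delta(u)=b_0k(1+o_{\mathbb P}(1))$.

As $w_n\to0$, (A.9) sharpens to $H^\circ(x)\sim b_0x^{-\alpha}$ and $-(H^\circ)'(x)\sim\alpha b_0x^{-\alpha-1}$, in probability and uniformly in $x\ge u$. For $\theta$ between 1 and $\Theta$, we then have $\int_\xi^\infty H^\circ\sim(1-\tau)\xi$ and $H^\circ(\xi)\sim(\alpha-1)(1-\tau)$ at $\xi=\xi(\theta)$. Both derivatives in (A.12) therefore tend to $\gamma$. By (A.11),

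$$\frac{\widehat\xi_\tau}{\xi_\tau}-1=\gamma(\Theta-1)(1+o_{\mathbb P}(1))+O_{\mathbb P}(r_n)=(\widehat\gamma-\gamma)\log d_n\,(1+o_{\mathbb P}(1))+O_{\mathbb P}(k^{-1/2}).$$

The same holds for the quantile. Since $d_n\to\infty$, the result follows. □

**Proof of Theorem 3.** In each part we construct two laws $H_0$ and $H_1$ for $X_1$, with tail exponents $\alpha$ and $\alpha+\delta$. We show that the two laws of the data available to the estimator are at total variation distance at most $1/2$. Any test between them then errs with probability at least $1/4$ under one of the two. It thus suffices to separate the targets. For $\gamma$ the separation is of order $\delta$.

*Separating the risk measures.* Each construction has the following properties.

- The law $H_0$ is carried by $[0,\infty)$, where $\overline H_0(x)=c(1+x)^{-\alpha}$ with $c\in[1/4,1]$.
- The law $H_1$ is stochastically smaller than $H_0$.
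- For some $D\in(0,1/2]$, $\overline H_1\le(1-D)\overline H_0$ on $[x_*,\infty)$.

Here $x_*=c_*(1-\tau)^{-\gamma}$ is at most half of both the quantile $q^{(0)}$ and the expectile $\xi^{(0)}$ of $H_0$. For a small constant $a>0$,

$$\overline H_1\big(q^{(0)}(1-aD)\big)\le(1-D)(1+CaD)(1-\tau)\le1-\tau,$$

so $q^{(1)}\le q^{(0)}(1-aD)$.

For the expectile, let $\Psi_i$ be the right side of (1.1) minus its left side, under $H_i$. This function is increasing. The mean of $H_1$ is at most that of $H_0$. Hence, at $x=\xi^{(0)}(1-aD)$,

$$\Psi_1(x)\ge\Psi_0(x)+(2\tau-1)D\int_x^\infty\overline H_0\ge(C^{-1}-Ca)\,D(1-\tau)\xi^{(0)}\ge0,$$

so $\xi^{(1)}\le\xi^{(0)}(1-aD)$. Both risk measures are thus separated by a relative amount of order at least $D$. Below, $\epsilon>0$ is a small constant.

*Part 1.* Take zero profits, $A=n^{1/(\alpha+2\eta)}$ and $\delta=\epsilon A^{-\eta}$. For $x\ge0$, let

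$$\overline H_0(x)=(1+x)^{-\alpha},\qquad\overline H_1(x)=(1+x)^{-\alpha}\min\{1,(A/(1+x))^\delta\}.$$

The tail $\overline H_1$ equals $A^\delta(1+x)^{-\alpha-\delta}$ for $1+x\ge A$, and $A^\delta\to1$. For $1+x<A$, the two differ by at most

$$C\delta(1+x)^{-\alpha}\log\frac A{1+x}\le C\epsilon(1+x)^{-\alpha-\delta-\eta}.$$

So both laws satisfy $\mathcal G(\eta)$. The Kullback–Leibler divergence between the samples is

$$nA^{-\alpha}\{\delta/\alpha-\log(1+\delta/\alpha)\}\le\epsilon^2,$$

and Pinsker's inequality bounds their total variation distance. Since $\log(x_*/A)\asymp\log n$, we may take $D\asymp\delta\log n$.

*Parts 2 and 3.* Let $A=n^{1/(\alpha+2p)}$. Put $\delta=\epsilon A^{-p}$ if $p>0$, and $\delta=\epsilon/\log n$ if $p=0$.

Under $H_1$, let $\overline F(x)=\frac12(1+x)^{-\alpha-\delta}$ for $x\ge0$, and let $\Pi$ have density $\delta A^{-\delta}y^{\delta-1}$ on $(0,A)$. If $p>0$, then $\mathbb E\Pi^p\le\epsilon/p$. If $p=0$, then $\mathbb P(\Pi>1)=1-e^{-\epsilon\gamma}$. In both cases the model lies in $\mathcal M_p$ for small $\epsilon$.

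The substitution $y=(1+x)w$ shows that $X_1$ has, on $(0,\infty)$, the density

$$c\,\alpha(1+x)^{-\alpha-1}\{1-\varrho(x)\},$$

where, with $\mathrm B$ the beta function,

$$c=\tfrac12\delta\,\mathrm B(\delta,\alpha)A^{-\delta},\qquad\varrho(x)=\frac1{\mathrm B(\delta,\alpha+1)}\int_{A/(1+x)}^\infty\frac{w^{\delta-1}}{(1+w)^{\alpha+\delta+1}}\,dw.$$

Since $\delta\,\mathrm B(\delta,\alpha)\to1$, we have $c\in[1/4,3/4]$ for small $\epsilon$ and large $n$. Under $H_0$, take zero profits and $\overline F(x)=c(1+x)^{-\alpha}$ for $x\ge0$.

Write $z=(1+x)/A$. As $1/\mathrm B(\delta,\alpha+1)\sim\delta$,

$$\varrho(x)\le C\delta z^{\alpha+1}\ \text{ for }z\le1,\qquad C^{-1}(1-z^{-\delta})\le\varrho(x)\le C\delta(1+\log z)\ \text{ for }z\ge1.\tag{A.13}$$

The $\chi^2$ divergence between the two laws of $\max(X_1,0)$, including their atoms at 0, is therefore

$$\int_{(0,\infty)}\varrho^2\,dH_0+\frac1{1-c}\Big(\int_{(0,\infty)}\varrho\,dH_0\Big)^2\le C\delta^2A^{-\alpha}\le\frac{C\epsilon^2}n.$$

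For small $\epsilon$, the samples of positive parts are thus at total variation distance at most $1/2$.

Finally, $\varrho$ is increasing, so $\overline H_1(x)\le\{1-\varrho(x)\}\overline H_0(x)$ for $x\ge0$. If $p>0$, (A.13) allows $D\asymp\delta\log n$, which proves part 2. If $p=0$ and $1-\tau\le n^{-1-\varepsilon}$, then $\delta\log(x_*/A)$ is bounded away from 0. So $D$ can be taken to be a positive constant, which proves part 3. □
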